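# A Short Proof of Finite-Round Guarantees for Active Frame Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active frame sampling estimates the utility of every frame of a video from a few noisy scores, and normalizes the estimates to decide where to look next. For the QSTAR sampler, Anonymous (2026, Theorem A.2) bound the reconstruction error, the sampling-distribution error, the divergence between successive rounds, and the power function. We give a shorter, self-contained proof under the same hypotheses. Both distribution bounds come from one observation: the normalized vectors share an explicit common part. Both kernel bounds come directly from the linear system defining the regression weights, with no variational problem. The proof also halves the constant in the divergence bound and sharpens the power-function bound.

## 1 INTRODUCTION

A vision–language model can inspect only a small part of a long video in one call. QSTAR (Anonymous, 2026) therefore works in rounds. It scores a few frames, extends the scores by Gaussian process regression (GPR), and normalizes the result into the next sampling distribution. Its main guarantee, Theorem A.2 of that paper, controls all rounds simultaneously. It allows adaptive selection, biased scores, a misspecified kernel and data-dependent hyperparameters.

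The original proof builds two auxiliary tools. The first is a perturbation theorem for normalized vectors, which is then combined with a triangle inequality and a reverse Pinsker inequality. The second is a characterization of the GPR weights as the minimizer of a penalized functional. This raises the question of *whether the guarantee can be read directly from the definitions of the weights and the sampling distribution.*

We show that it can, and make three contributions. First, we obtain both distribution bounds by subtracting one common vector from the distributions being compared. Second, we remove the minimization problem, and obtain both halves of the power-function bound from one Cauchy–Schwarz inequality. Third, in an appendix that the main proof does not use, we show that the factor $4F^2$ in the original divergence bound can be lowered to $(1+o(1))F\log F$, and no further. Here $F$ is the number of frames.

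## 2 RELATED WORK

**Stability of normalization.** Total-variation bounds for normalized densities are standard; see Sprungk (2019, Theorem 8) and Rajput (2026, Lemma 3.1). Bounding total variation through shared mass is the classical coupling idea (Levin & Peres, 2017). Coordinatewise envelopes of weight vectors are familiar from weighted Jaccard similarity (Moulton & Jiang, 2018). The original proof passes to KL divergence by an inequality found in Csiszár & Talata (2006). Sason & Verdú (2015) improved that inequality by a factor of two, which is the factor gained in our main theorem.

**Error bounds for kernel regression.** Splitting the error into a power-function term and a weighted noise term is standard (Maddalena et al., 2020). Vakili et al. (2021, Proposition 1) give an identity that contains our inequality (11). The nearest-point variance bound in (10) is due to Williams & Vivarelli (2000). It is usually derived from the fact that additional observations cannot increase the posterior variance (Lederer et al., 2019); we do not need that fact.

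**Concentration under adaptive selection.** Exponential supermartingales with predictable selection indicators are a standard device in bandit analysis (Garivier & Cappé, 2011). We use this device with the same union bound as Anonymous (2026).

The only earlier proof of the full theorem that we know is the original one. We keep its progression from noise to regression to normalization, and shorten the deterministic steps. The works above are cited for credit only: none of their results is assumed.

## 3 THEORETICAL ANALYSIS

The frames have timestamps $t_1<\dots<t_F$ and utilities $s_j^\star\ge\underline s$, where $\underline s>0$ is the score floor. Write $S^\star=\sum_j s_j^\star$ and $\boldsymbol\pi^\star=\mathbf s^\star/S^\star$. An estimate $\mathbf g\in\mathbb R^F$ yields the distribution

$$p_j(\mathbf g)=\frac{\max\{g_j,\underline s\}}{Z(\mathbf g)},\qquad Z(\mathbf g)=\sum_i\max\{g_i,\underline s\}.\tag{1}$$

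In particular, $\mathbf p(\mathbf s^\star)=\boldsymbol\pi^\star$. We use $\mathrm{TV}(\mathbf p,\mathbf p')=\frac12\|\mathbf p-\mathbf p'\|_1$ and $D_{\rm KL}(\mathbf p\|\mathbf p')=\sum_jp_j\log(p_j/p'_j)$.

**Lemma 3.1 (Normalization through a common part).** *Suppose $\|\mathbf g-\mathbf s^\star\|_\infty+\|\mathbf g'-\mathbf s^\star\|_\infty\le c$. Put $\mathbf p=\mathbf p(\mathbf g)$, $\mathbf p'=\mathbf p(\mathbf g')$ and $\eta=Fc/S^\star$. Then*

$$\mathrm{TV}(\mathbf p,\mathbf p')\le\eta,\qquad D_{\rm KL}(\mathbf p\|\mathbf p')\le\frac{2\eta^2}{\min_jp'_j}.\tag{2}$$

*Proof.* Let $\mathbf x,\mathbf x'$ be the floored versions of $\mathbf g,\mathbf g'$, and let $m_j=\min\{x_j,x'_j,s_j^\star\}$. Flooring is 1-Lipschitz and fixes $s_j^\star$, so $x_j,x_j',s_j^\star\in[m_j,m_j+c]$. Hence $T=\sum_jm_j+Fc$ is at least each of $Z(\mathbf g)$, $Z(\mathbf g')$ and $S^\star$. The vectors

$$\mathbf u=\mathbf p-\mathbf m/T,\qquad \mathbf u'=\mathbf p'-\mathbf m/T$$

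are therefore nonnegative, and each has sum $Fc/T\le\eta$. Since $\mathbf p-\mathbf p'=\mathbf u-\mathbf u'$, the first bound follows. For the second, $\log z\le z-1$ gives

$$D_{\rm KL}(\mathbf p\|\mathbf p')\le\sum_j\frac{p_j^2}{p'_j}-1=\sum_j\frac{(u_j-u'_j)^2}{p'_j}\le\frac{\|\mathbf u\|_2^2+\|\mathbf u'\|_2^2}{\min_jp'_j}\le\frac{2\eta^2}{\min_jp'_j}.\qquad\square$$

**Scores and regression model.** The setting is that of Anonymous (2026). Round $r\ge1$ adaptively selects a set $J_r$ of $K\ge1$ frames and observes $Y_{j,r}=s_j^\star+b_{j,r}+\xi_{j,r}$ for $j\in J_r$. The biases $b_{j,r}$ are arbitrary. For a fixed $\sigma>0$, the residuals satisfy

$$\mathbb E\big[e^{\lambda\xi_{j,r}}\mid\mathcal F_{j,r}\big]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).\tag{3}$$

Here $\mathcal F_{j,r}$ is the history just before $\xi_{j,r}$ is revealed. It includes $J_1,\dots,J_r$ and the earlier residuals of frame $j$.

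Let $N_j(r)$ count the visits to frame $j$ up to round $r$, and let $X_r=\{j:N_j(r)\ge1\}$. Averages over these visits are denoted by $\overline Y_{j,r}$, $\bar b_{j,r}$ and $\bar\xi_{j,r}$. Put $B_r=\max_{j\in X_r}|\bar b_{j,r}|$.

Each $\theta$ in a finite set $\Theta$ specifies a kernel $k_\theta(t,t')=\alpha_\theta^2e^{-(t-t')^2/(2\ell_\theta^2)}$, with $\alpha_\theta,\ell_\theta>0$. Its reproducing kernel Hilbert space $\mathcal H_\theta$ is assumed to contain a function $f_\theta$ with

$$\|f_\theta\|_{\mathcal H_\theta}\le R_\theta,\qquad\max_j|s_j^\star-f_\theta(t_j)|\le\zeta_\theta.\tag{4}$$

Let $\mathbf K_{\theta,r}=(k_\theta(t_i,t_{i'}))_{i,i'\in X_r}$ and $\mathbf k_{\theta,r}(t)=(k_\theta(t_i,t))_{i\in X_r}$. Given a nugget $\nu_{\theta,r}>0$, the weights and predictions are defined by

$$(\mathbf K_{\theta,r}+\nu_{\theta,r}\mathbf I)\,\mathbf w_{\theta,r}(t)=\mathbf k_{\theta,r}(t),\qquad g_{\theta,r}(j)=\mathbf w_{\theta,r}(t_j)^\top(\overline Y_{i,r})_{i\in X_r}.\tag{5}$$

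The weight norm, power function and fill distance are

$$\Lambda_{\theta,r}=\max_j\|\mathbf w_{\theta,r}(t_j)\|_1,\qquad P_{\theta,r}=\max_j\big[\alpha_\theta^2-\mathbf k_{\theta,r}(t_j)^\top\mathbf w_{\theta,r}(t_j)\big]^{1/2},\qquad h_r=\max_j\min_{i\in X_r}|t_j-t_i|.$$

Round $r$ uses any data-dependent choice $\theta_r\in\Theta$. Write $\mathbf g_r=(g_{\theta_r,r}(j))_{j\le F}$, $\mathbf p_r=\mathbf p(\mathbf g_r)$ and $\beta_r=\min_jp_{r,j}$. By (1), $\beta_r\ge\underline s/Z(\mathbf g_r)>0$.

**Theorem 3.2 (Finite-round guarantees).** *For $0<\delta<1$, put*

$$e_n=\sigma\sqrt{\frac2n\log\frac{\pi^2Fn^2}{3\delta}},\qquad\varepsilon_r=\max_{j\in X_r}e_{N_j(r)},$$

$$a_r=R_{\theta_r}P_{\theta_r,r}+(1+\Lambda_{\theta_r,r})\zeta_{\theta_r}+\Lambda_{\theta_r,r}(B_r+\varepsilon_r).\tag{6}$$

*With probability at least $1-\delta$, every round $r\ge1$ satisfies*

$$\|\mathbf g_r-\mathbf s^\star\|_\infty\le a_r,\tag{7}$$

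$$\mathrm{TV}(\mathbf p_r,\boldsymbol\pi^\star)\le\frac{Fa_r}{S^\star},\tag{8}$$

*and, if $r\ge2$,*

$$D_{\rm KL}(\mathbf p_r\|\mathbf p_{r-1})\le\frac{2F^2(a_r+a_{r-1})^2}{\beta_{r-1}(S^\star)^2}\le\frac{2F^2Z(\mathbf g_{r-1})}{\underline s\,(S^\star)^2}(a_r+a_{r-1})^2.\tag{9}$$

*Moreover, for all $\theta$ and $r$, on every outcome,*

$$P_{\theta,r}^2\le\alpha_\theta^2-\frac{\alpha_\theta^4\,e^{-h_r^2/\ell_\theta^2}}{\alpha_\theta^2+\nu_{\theta,r}}\le\min\Big\{\alpha_\theta^2,\ \nu_{\theta,r}+\frac{\alpha_\theta^2h_r^2}{\ell_\theta^2}\Big\}.\tag{10}$$

This contains all of Theorem A.2 of Anonymous (2026), which has $4$ in place of $2$ in (9) and only the outer inequality in (10).

*Proof.* **Noise.** Fix a frame $j$, a count $n\ge1$ and a sign $\pm$. With $\lambda=\pm e_n/\sigma^2$, let

$$M_r=\prod_{q\le r:\ j\in J_q,\ N_j(q)\le n}e^{\lambda\xi_{j,q}-\lambda^2\sigma^2/2},\qquad M_0=1.$$

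The history $\mathcal F_{j,r}$ determines $M_{r-1}$ and whether round $r$ contributes a factor. Thus (3) gives $\mathbb EM_r\le\mathbb EM_{r-1}\le1$. There are at most $n$ factors, so $M_r$ reaches a final value $M$, and $\mathbb EM\le1$ by Fatou's lemma.

If some round has $N_j(r)=n$ and $\pm\bar\xi_{j,r}>e_n$, then

$$M=M_r>\exp\frac{ne_n^2}{2\sigma^2}=\frac{\pi^2Fn^2}{3\delta}.$$

By Markov's inequality, this has probability at most $3\delta/(\pi^2Fn^2)$. These bounds sum to $\delta$ over all frames, counts and signs. So, with probability at least $1-\delta$, we have $|\bar\xi_{j,r}|\le\varepsilon_r$ for all $r$ and all $j\in X_r$. Call this event $\mathcal E_\delta$.

**Reconstruction.** Fix $\theta,r,j$ and drop the subscripts $\theta,r$. Write $\mathbf A=\mathbf K+\nu\mathbf I$ and $\mathbf w=\mathbf w(t_j)$. Put $\gamma=\mathbf w^\top\mathbf A\mathbf w$, which equals $\mathbf w^\top\mathbf k(t_j)$ by (5). The function $\rho=k(\cdot,t_j)-\sum_{i\in X}w_ik(\cdot,t_i)$ satisfies

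$$\|\rho\|_{\mathcal H}^2=\alpha^2-2\gamma+\mathbf w^\top\mathbf K\mathbf w\le\alpha^2-\gamma\le P^2.\tag{11}$$

The reproducing property gives

$$g(j)-s_j^\star=-\langle f,\rho\rangle_{\mathcal H}+\big(f(t_j)-s_j^\star\big)+\sum_{i\in X}w_i\big(\overline Y_i-f(t_i)\big).$$

On $\mathcal E_\delta$, the three terms have absolute values at most $RP$, $\zeta$ and $\Lambda(\zeta+B+\varepsilon)$, by Cauchy–Schwarz, (4) and (11). This holds for all $\theta$ on the same event, so it holds for $\theta_r$. This proves (7).

**Sampling distributions.** On $\mathcal E_\delta$, apply Lemma 3.1 to $(\mathbf g_r,\mathbf s^\star)$ with $c=a_r$ to get (8). Apply it to $(\mathbf g_r,\mathbf g_{r-1})$ with $c=a_r+a_{r-1}$ to get (9).

**Power function.** Keep the notation of the reconstruction step, and choose $i\in X$ with $|t_i-t_j|\le h$. Apply Cauchy–Schwarz, in the inner product defined by $\mathbf A$, to $\mathbf w$ and the $i$th coordinate vector:

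$$\alpha^4e^{-h^2/\ell^2}\le k(t_i,t_j)^2=(\mathbf A\mathbf w)_i^2\le A_{ii}\,\gamma=(\alpha^2+\nu)\gamma.$$

Since $j$ was arbitrary,

$$P^2\le\alpha^2-\frac{\alpha^4e^{-h^2/\ell^2}}{\alpha^2+\nu}=\frac{\alpha^2}{\alpha^2+\nu}\Big(\nu+\alpha^2\big(1-e^{-h^2/\ell^2}\big)\Big).$$

Now $1-e^{-z}\le\min\{1,z\}$ gives (10). $\square$

## 4 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists what each proof needs for each conclusion.

*Table 1: Ingredients of the two proofs.*

| Conclusion | Anonymous (2026) | This paper |
|---|---|---|
| Noise event | Reindex the residuals by visit, invoke a tail bound for the new sequence, take a union bound | Markov's inequality for one product, then the same union bound |
| Reconstruction (7) | Introduce a penalized functional, expand it, find its minimizer and minimum, split the error | The line (11), then the same split |
| Total variation (8) | A separate theorem that bounds the change in the normalizer and then in the quotient | One common part $\mathbf m/T$ |
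| Divergence (9) | Use (8) twice, pass through $\boldsymbol\pi^\star$, compare KL with $\chi^2$ and $\ell_1$ | The same common part, inserted in the $\chi^2$ bound |
| Power function (10) | Use the minimizing property with two test vectors and a Hilbert-space distance | One Cauchy–Schwarz inequality |

**Remarks.** The savings are in the deterministic steps. The noise step rests on the same idea as before, but its tail bound is now proved in place. The evidence-hit result of Anonymous (2026, Theorem A.3) uses the main theorem only through (8), so it carries over unchanged.

## 5 CONCLUSION

We proved the finite-round guarantees for QSTAR at full strength, without the variational characterization of GPR and without estimating the change in a normalizing constant. The system (5) yields both kernel bounds, and a common part yields both distribution bounds. Two of the four bounds improve as a result.

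## APPENDIX

## A DEPENDENCE ON THE NUMBER OF FRAMES

This appendix is not needed for Theorem 3.2.

**Proposition A.1 (Optimal growth of the divergence constant).** *For $F\ge2$, the factor $2F^2$ in (9) can be replaced by $F\big(1+\sqrt{1+\log F}\big)^2$. In the first inequality of (9), it cannot be replaced by any constant smaller than $F\log F$.*

*Proof.* **Upper bound.** Use the notation of Lemma 3.1 and its proof. Write $D=D_{\rm KL}(\mathbf p\|\mathbf p')$, $\beta=\min_jp'_j$, $Z=Z(\mathbf g)$ and $\kappa=Z(\mathbf g')/Z$. Since $-1\le\kappa^2-2\kappa$,

$$D\le\sum_j\frac{p_j^2}{p_j'}-1\le\sum_j\frac{(p_j-\kappa p'_j)^2}{p'_j}=\sum_j\frac{(x_j-x'_j)^2}{Z^2p'_j}\le\frac{Fc^2}{\beta Z^2}.$$

Also $p_j/p'_j\le1/\beta$ and $\beta\le1/F$, so

$$\beta D\le\beta\log F+\beta\log\frac1{F\beta}\le\frac{1+\log F}{F}.$$

Combining these two estimates with $S^\star\le Z+Fc$ gives

$$S^\star\sqrt{\beta D}\le Z\sqrt{\beta D}+Fc\sqrt{\beta D}\le c\sqrt F\big(1+\sqrt{1+\log F}\big).$$

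On $\mathcal E_\delta$, apply this to $(\mathbf g_r,\mathbf g_{r-1})$ with $c=a_r+a_{r-1}$.

**Lower bound.** Take $\mathbf s^\star=\mathbf 1$, $\underline s<1$, $K=F$, a single kernel and zero residuals. Then (3) holds for every $\sigma>0$. The Gaussian kernel matrix at distinct points is invertible, so (4) holds with $\zeta=0$ and a fixed finite $R$. Set $b_{j,2}=-2$ for $j\ge2$, and let all other biases vanish. The process is deterministic, with $B_1=0$ and $B_2=1$.

Let $\sigma$ and the nuggets tend to zero. Then $\mathbf w(t_j)$ tends to the $j$th coordinate vector, so $\Lambda\to1$ and $P\to0$. Consequently

$$\mathbf g_1\to\mathbf 1,\qquad\mathbf g_2\to(1,0,\dots,0),\qquad\frac{(a_1+a_2)^2}{\beta_1(S^\star)^2}\to\frac1F.$$

Now let $\underline s\to0$. The limiting $\mathbf p_1$ is uniform and $\mathbf p_2$ tends to a point mass, so $D_{\rm KL}(\mathbf p_2\|\mathbf p_1)\to\log F$. Any valid constant is therefore at least $F\log F$. $\square$
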